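# Fixed Weights Make Retrained Dataset Aggregation Converge at Any Sensitivity, Absent Self-Reinforcing Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Interactive imitation learning alternates between collecting data under the current learner and retraining on an aggregate of all rounds. The standard last-iterate guarantee requires the data to depend weakly on the learner. We show that the aggregation weights can remove this requirement. One schedule of non-negative weights, fixed in advance, converges from every initial dataset whenever the retraining map is a $C^1$ self-map of a compact convex subset of $\mathbb R^d$ whose Jacobian never has a real eigenvalue $\ge1$. Uniform and exponential weights can fail on such instances. If the map is $L$-Lipschitz and its mixture path has condition number $M$, an explicit schedule gains a digit of accuracy every $(2L)^{O(M)}$ rounds, in any dimension and without smoothness. For maps differentiable at an interior fixed point, the optimal exponent of $L$ in the asymptotic rate is $\pi/(2\arcsin(1/M))$. The matching lower bound, proved in Hilbert space, also covers adaptive and negative weights. Finally, a non-degenerate interior fixed point in finite dimension is the limit of a fixed schedule, robustly to $C^1$ perturbations, exactly when it is reachable and has no real eigenvalue above one.

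## 1 Introduction

Dataset Aggregation (DAgger) counters covariate shift by labelling the states that the learner visits and retraining on everything collected so far (Ross et al., 2011). Its no-regret analysis controls the best policy in the sequence. The policy that is deployed is usually the last one, and one would like it to be *self-consistent*: fitted to the state distribution that it generates itself. Cheng & Boots (2018) proved convergence to such a policy when a sensitivity constant is below one, and gave a divergent example above one.

Anonymous (2027) proposed to design the mixing coefficients and weights of DAgger as one designs a quadrature rule. Their theory holds the learner fixed, and they identify retraining as the gap between coverage and guarantees for the learned policy. We take up their design question with retraining included. On which instances can a prescribed schedule make the learner converge, and how many rounds does it need?

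The obstruction turns out to be the direction of the feedback rather than its size. Suppose that a change in the training data changes the data collected next. If the second change is a larger positive multiple of the first, the feedback is *self-reinforcing*, and prescribed weights cannot correct it. If it points in any other direction, suitable weights can correct it, however large it is. These weights average over many time scales at once.

**Contributions.** We give an explicit schedule that converges globally and geometrically for every Lipschitz retraining map with a well-conditioned mixture path (Theorem 3). A variant needs no problem constants (Corollary 4). We determine the dimension-free round complexity up to a constant in the exponent, and find the exact exponent for maps differentiable at an interior fixed point (Theorem 5). We also characterise the non-degenerate interior fixed points to which a schedule can robustly converge (Theorem 6), and bound the last policy's on-policy loss under finite sampling (Corollary 8).

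## 2 Related Work

**Convergence under retraining.** Cheng et al. (2020) relate self-consistency to equilibrium problems and their monotonicity. Li & Zhang (2022) show that efficient dynamic-regret minimisation in their imitation framework would solve PPAD-complete problems, so fast convergence requires some assumption. The same threshold of one governs repeated retraining in performative prediction (Perdomo et al., 2020). In that setting Khorsandi et al. (2024) accelerate convergence by reusing old datasets, and Hardt (2026) analyses accumulating data pools.

**Averaged fixed-point iterations.** Our schedules are the mean-value iterations of Mann (1953). Ishikawa (1974) proved convergence of a two-step scheme for Lipschitz pseudocontractions of compact convex sets in Hilbert space, where one-step schemes can fail (Chidume & Mutangadura, 2001). Extragradient methods tolerate limited non-monotonicity (Diakonikolas et al., 2021). These hypotheses are expressed through an inner product. We know of no earlier averaging scheme that converges globally under our eigenvalue hypothesis alone. Our proof turns the nonlinear resolvent identity (Crandall & Liggett, 1971) into a Lyapunov function. Memories with geometrically spaced time scales appear, for another purpose, in Benna & Fusi (2016).

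**Linear iterations and convolution quadrature.** The linear ingredients of Theorem 5 are classical. Potential theory gives optimal rates for iterations with signed weights (Eiermann et al., 1985; Azizian et al., 2020), and rotation arguments extend Krylov lower bounds to general algorithms (Nemirovsky, 1992). Fractional derivatives enlarge the stability region to the complement of a sector (Matignon, 1996), and we discretise one by convolution quadrature (Lubich, 1986). Theorem 6 resembles the odd-number limitation of delayed feedback control (Ushio, 1996), but non-negative weights are obstructed by any positive number of real eigenvalues above one.

## 3 Self-Consistency Along the Mixture Path

A weighted dataset is described by its state distribution $x$. Let $\pi[x]$ be the policy fitted to it, and let $T(x)$ be the occupancy of $\pi[x]$. We call $T$ the *retraining map*. Its fixed points give the self-consistent policies. Any linear statistic of the data that determines the fit may replace $x$.

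Throughout, $X$ is a closed, bounded, convex subset of a real Banach space, and $T:X\to X$ is $L$-Lipschitz with $L\ge1$. We call $L$ the *sensitivity*. Interiors and derivatives are taken in the closed affine hull of $X$.

Suppose that a fraction $1-t$ of the training data is frozen at $z\in X$, for example at the expert's occupancy, and that the learner generates the rest. Self-consistency then reads

$$p=(1-t)z+tT(p). \tag{1}$$

As $t$ runs over $[0,1]$, the solutions trace the episode-level mixture path with the learner retrained at every point. For $M\ge1$, we say that $T$ is *$M$-conditioned* if

$$\|p-p'\|\le M(1-t)\|z-z'\| \tag{2}$$

whenever $t\in[0,1]$ and $p,p'\in X$ solve (1) for $z,z'\in X$, respectively. In words, retraining to self-consistency amplifies a change in the frozen data by at most $M$.

**Proposition 1 (Conditioning of the path).** *An $M$-conditioned map has exactly one solution of (1) for every $(t,z)$, and in particular a unique fixed point $x^\star$. Moreover:*

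1. *If $0\le\gamma<1$ and $T$ is $\gamma$-Lipschitz, or satisfies $\langle T(x)-T(y),x-y\rangle\le\gamma\|x-y\|^2$ in a Hilbert space, then $T$ is $(1-\gamma)^{-1}$-conditioned.*
2. *If $T$ is $C^1$ and $\|(I-tDT(x))^{-1}\|\le M$ for all $x\in X$ and $t\in[0,1]$, then $T$ is $M$-conditioned.*
3. *If $X\subset\mathbb R^d$, $T$ is $C^1$, and no $DT(x)$ has a real eigenvalue $\ge1$, then $T$ is $M$-conditioned for some finite $M$.*

Part 3 places no bound on the modulus or real part of complex eigenvalues. It applies whenever the coordinates form no positive feedback loop, that is, when every product $J_{i_1i_2}J_{i_2i_3}\cdots J_{i_ki_1}$ of entries of $J=DT(x)$ over distinct indices is non-positive. The cycle expansion of the determinant then gives $\det(\lambda I-J)\ge\lambda^d$ for $\lambda>0$ (compare Soulé, 2003).

## 4 Dataset Aggregation with Retraining

Let $x_0$ be the initial dataset and $y_i=T(x_i)$ the data collected in round $i$. A *schedule* is an array of non-negative weights, fixed in advance and with rows summing to one, that defines

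$$x_n=w_{n,-1}\,x_0+\sum_{i=0}^{n-1}w_{n,i}\,y_i. \tag{3}$$

Sampling noise and per-step expert mixing give inexact data $y_i=T(x_i)+\xi_i\in X$. Unless stated otherwise, $\xi_i=0$.

In Hilbert space, every map $T$ arises from a two-step imitation problem like the example of Cheng & Boots (2018). The episode starts at state $x_0$, an action $v\in X$ leads to state $2T(v)-x_0$, and the expert's action at state $s$ is $s$. The learner fits a constant action by least squares, so it plays the mean of its training states. Playing $v$ produces data with mean $T(v)$. Mixing in the expert with probability $\alpha$ produces $\alpha T(x_0)+(1-\alpha)T(v)$, which (3) already allows. Our negative results are therefore statements about imitation problems.

DAgger never changes the relative weights of past rounds. Neither do exponential forgetting, polynomial weighting, or training on the last round only. Without expert mixing after the initial dataset, all of these are *incremental*:

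$$x_{n+1}=(1-\eta_n)x_n+\eta_nT(x_n),\qquad \eta_n\in[0,1].$$

**Proposition 2 (Incremental schedules fail).** *For every $M>1$ there is a smooth $M$-conditioned map of the unit disc such that no incremental schedule converges to $x^\star$ from any $x_0\ne x^\star$.*

The *cascade schedule* with parameters $(L,M)$ keeps $m$ buffers. Set

$$q=1-\frac1{6M},\qquad m=\lceil 6M\log(2L)\rceil,\qquad h=q^m,\qquad c_j=(1-q)q^{j-1}.$$

Start from $z^1_0=\dots=z^m_0=x_0$ and update

$$x_{n+1}=h\,y_n+\sum_{j=1}^m c_jz^j_n,\qquad z^j_{n+1}=(1-8^{-j})z^j_n+8^{-j}x_n. \tag{4}$$

Since $h+\sum_jc_j=1$, this has the form (3). Buffer $j$ remembers about $8^j$ rounds and has weight proportional to $q^j$, so old training sets are forgotten at a slow power-law rate. The only change to DAgger is one scalar weight per past round.

## 5 What Schedule Design Achieves

We first prove global convergence, then determine its cost and its limits.

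### 5.1 Global convergence

**Theorem 3 (Convergence at any sensitivity).** *Let $T$ be $L$-Lipschitz and $M$-conditioned, and put $N:=4\cdot8^m\le32(2L)^{13M}$. For every $x_0\in X$ and all inexact data $y_i=T(x_i)+\xi_i\in X$, the cascade schedule satisfies*

$$\|x_n-x^\star\|\le N\max\Big\{e^{-n/N}\|x_0-x^\star\|,\ \max_{i<n}e^{-(n-1-i)/N}\|\xi_i\|\Big\}. \tag{5}$$

The theorem needs no derivatives, and the schedule does not depend on the norm. For $H$-step occupancies, per-step expert mixing with coefficient $\alpha_i$ gives $\|\xi_i\|_1\le2H\alpha_i$. Under the hypotheses of the theorem in $\ell_1$, every sequence $\alpha_i\to0$ therefore leads to the same limit.

**Corollary 4 (A universal schedule).** *There is a single schedule such that $x_n\to x^\star$ for every Lipschitz map that is $M$-conditioned for some $M$, and for every $x_0$. In particular, it converges for every $C^1$ self-map of a compact convex subset of any $\mathbb R^d$ whose Jacobian never has a real eigenvalue $\ge1$.*

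The corollary also applies to learning in games. The logit response map of Jordan's (1993) three-player matching pennies has one feedback loop, and it is negative. Smoothed fictitious play with the universal weights and expected responses therefore converges at every logit precision. With uniform weights the equilibrium is unstable at high precision (Benaïm & Hirsch, 1999).

### 5.2 Round complexity

Define

$$\kappa(M):=\frac{\pi}{2\arcsin(1/M)}\in\Big[M,\frac{\pi M}2\Big].$$

**Theorem 5 (The optimal exponent).**

(i) *Let $\kappa>\kappa(M)$. There is $c=c(M,\kappa)>0$ and, for each $L$, a schedule such that*

$$\limsup_{n\to\infty}\tfrac1n\log\|x_n-x^\star\|\le-cL^{-\kappa}$$

*for every $x_0$ and every $L$-Lipschitz, $M$-conditioned map whose fixed point is interior and a point of Fréchet differentiability.*

(ii) *Let $M>1$, $1\le\kappa<\kappa(M)$ and $L>2$. There are $c'>0$ and a smooth, $L$-Lipschitz, $M$-conditioned map on the unit ball of a Hilbert space, with interior fixed point, such that*

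$$\|x_n-x^\star\|\ge c'\exp\big(-3n(2/L)^{\kappa}\big)\quad\text{for all }n \tag{6}$$

*whenever $x_0=0$ and each $x_n\in X$ lies in the span of $T(x_0),\dots,T(x_{n-1})$. For any deterministic algorithm that evaluates the map $n$ times, the output obeys (6), with $2n+1$ in place of $n$, on some rotation of this instance.*

For $M>1$ we may take $\kappa=M$ in (ii). Without smoothness, the asymptotic number of rounds per digit thus lies between constant multiples of $(L/2)^M$ and $(2L)^{13M}$. With differentiability at the fixed point it is $L^{\kappa(M)+o(1)}$ as $L\to\infty$. Adaptive weights, negative weights and arbitrary deterministic choices of collection policy do not improve this exponent.

The exponent has a geometric explanation. For time-invariant weights with generating function $W$, the linearised iteration is governed by $(I-W(\zeta)J)^{-1}$, where $J=DT(x^\star)$. So $W$ should map the unit disc into the region where $t\mapsto(I-tJ)^{-1}$ is holomorphic. This region plays the role of the Bernstein ellipse in the fixed-path theory. Conditioning guarantees only a wedge of half-angle $\arcsin(1/M)$ around $[1/L,1]$, and crossing that wedge takes about $L^{\kappa(M)}$ rounds.

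### 5.3 Which fixed points can be learned

We now drop (2) and allow many fixed points. Let $X\subset\mathbb R^d$, let $T$ be $C^1$, and fix $x_0$. Let $x^\star$ be an interior fixed point that is *non-degenerate*, meaning that $1$ is not an eigenvalue of $DT(x^\star)$. Every self-map $T'$ that is $C^1$-close to $T$ then has a unique fixed point $x^\star(T')$ near $x^\star$.

Call $x^\star$ *reachable* if every neighbourhood of it contains an iterate of some schedule. Call it *robustly learnable* if one schedule converges to $x^\star(T')$ for all self-maps $T'$ in a $C^1$-neighbourhood of $T$.

**Theorem 6 (Characterisation).** *A non-degenerate interior fixed point is robustly learnable if and only if it is reachable and $DT(x^\star)$ has no real eigenvalue greater than one.*

The schedule here may be tailored to $T$, so the obstruction persists even with near-perfect knowledge of the instance.

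Expert mixing can supply reachability. Let $T_\alpha(x)\in X$ be the data collected by the per-step mixture $\alpha\pi^\star+(1-\alpha)\pi[x]$, and allow $y_i=T_{\alpha_i}(x_i)$ in (3).

**Proposition 7 (Following the mixture path).** *Let $X\subset\mathbb R^d$, and let $T_\alpha(x)$ and $DT_\alpha(x)$ be jointly continuous. Suppose that a continuous curve satisfies $p_\alpha=T_\alpha(p_\alpha)$ for $\alpha\in[0,1]$, that $p_1=x_0$, and that no $DT_\alpha(p_\alpha)$ has a real eigenvalue $\ge1$. Then a schedule with finitely many distinct mixing coefficients converges to $p_0$.*

With interior mixtures, the eigenvalue condition is thus needed only along one curve.

### 5.4 Finite sampling

**Corollary 8 (On-policy loss of the last policy).** *Let $X$ be the simplex over $d$ states, and let $T$ be $L$-Lipschitz and $M$-conditioned in $\ell_1$. Suppose that $\pi[x]$ minimises $\mathbb E_{s\sim x}\ell(s,\pi)$ over a class $\Pi$, with $\ell\in[0,1]$. Run the cascade schedule with $B$ independent learner episodes per round. With probability at least $1-\delta$, the policy $\pi_n=\pi[x_n]$ and its occupancy $\rho_n$ satisfy*

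$$\mathbb E_{\rho_n}\ell(s,\pi_n)-\min_{\pi\in\Pi}\mathbb E_{\rho_n}\ell(s,\pi)\le(L+1)N\max\Big\{2e^{-n/N},\ \sqrt{\tfrac dB}+\sqrt{\tfrac{2\log(n/\delta)}B}\Big\}.$$

The bound concerns the learned policy's own state distribution. It does not require the expert to belong to $\Pi$, and states within an episode may be dependent.

## 6 Conclusion and Limitations

Once the learner is retrained, the aggregation weights determine whether it converges. Incremental weights can fail under rotating feedback. Prescribed multi-scale weights succeed at any sensitivity when the mixture path is well conditioned, and self-reinforcing feedback is the exact local obstruction.

The results assume that the fitted policy is a function of the weighted data and that the retraining map is Lipschitz. This excludes discontinuous learners and optimisers whose output depends on their initialisation. We have not tested condition (2) on practical tasks. The exponential dependence on $M$ is unavoidable in the dimension-free worst case, although adaptive methods can be faster in low dimension. The exact exponent for non-differentiable maps and the optimal noise amplification remain open. A self-consistent policy is best in class on its own occupancy, but it need not minimise on-policy loss over the class.

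## A Proofs and Technical Details

We treat the path first, followed by the global bounds, the local rate, the lower bounds, and the characterisation. Restarting a schedule with the current iterate as its initial dataset preserves the form (3), so schedules can be concatenated.

### A.1 Conditioning of the path

*Proof of Proposition 1.* Call a level $t$ *solvable* if (1) has a unique solution $p_t(z)$ for every $z$, depending continuously on $z$. Call it *regular* if (2) also holds at that level. Every $t<1/L$ is solvable by the contraction principle.

Let $t\in(0,1)$ be regular, and let $t<t'\le1$ satisfy $M(1-t/t')<1$. Define $\theta\in[0,1]$ by $(1-t)\theta=1-t/t'$. Multiply the level-$t'$ equation by $t/t'$ and add $(1-t/t')p$ to both sides. This gives the equivalent equation

$$p=(1-t)\big[(1-\theta)z+\theta p\big]+tT(p),$$

that is, $p=p_t((1-\theta)z+\theta p)$. The right-hand side is a contraction in $p$, uniformly in $z$, with constant $M(1-t/t')$. Hence $t'$ is solvable.

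Every level can be reached from $[0,1/L)$ in finitely many such steps. So if every solvable level is regular, all levels are regular. For an $M$-conditioned map this holds by definition, which proves the first assertion.

For part 1, subtract the two instances of (1) and take norms, or pair with $p-p'$. Either way, $(1-t\gamma)\|p-p'\|\le(1-t)\|z-z'\|$.

For part 2, let $t$ be solvable and $z'\to z$. Then $p'\to p$ and

$$(I-tDT(p))(p'-p)=(1-t)(z'-z)+o(\|p'-p\|).$$

The pointwise Lipschitz constant of $p_t$ is therefore at most $M(1-t)$ everywhere. Since $X$ is convex, $t$ is regular. Hence all levels are regular.

For part 3, $I-tDT(x)$ is invertible on the compact set $[0,1]\times X$, so its inverse is bounded and part 2 applies. ∎

### A.2 The cascade schedule

*Proof of Theorem 3.* Fix a round and drop its index. A superscript $+$ denotes the next round.

**Comparison points.** For $0\le j\le m$ we have $q^j=h+\sum_{i>j}c_i$. Let $p_j\in X$ solve

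$$q^jp_j=hT(p_j)+\sum_{i>j}c_iz^i. \tag{7}$$

After division by $q^j$, this is (1) with $t=h/q^j$. So $p_j$ exists uniquely, and $p_m=x^\star$. By (2), replacing the buffers $z^i$ with points $\tilde z^i\in X$ moves $p_j$ by at most

$$Mq^{-j}\sum_{i>j}c_i\|\tilde z^i-z^i\|\le\frac16\sum_{i>j}\|\tilde z^i-z^i\|. \tag{8}$$

Define

$$e_0=\|x-p_0\|,\qquad e_j=\|z^j-p_j\|\quad(1\le j\le m),\qquad V=\max_{0\le j\le m}4^{-j}e_j.$$

Adding $c_jp_j$ to both sides of (7) shows that $p_j$ solves equation $j-1$ with $z^j$ replaced by $p_j$. Hence (8) gives $\|p_{j-1}-p_j\|\le e_j/6$. For $j\ge1$ it follows that

$$\|x-p_j\|\le e_0+\frac16\sum_{i=1}^je_i\le\Big(1+\frac29\,4^j\Big)V\le\frac12\,4^jV. \tag{9}$$

**Motion of the comparison points.** By (9), $\|x-z^i\|\le\frac32 4^iV$. In one round, buffer $i$ therefore moves by at most $\frac32 2^{-i}V$. Applying (8) again,

$$\|p_j^+-p_j\|\le\frac14\,2^{-j}V=\frac14\,8^{-j}4^jV\qquad(0\le j\le m). \tag{10}$$

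**One-round decrease.** For $j\ge1$, equations (4), (9) and (10) give

$$e_j^+\le(1-8^{-j})e_j+8^{-j}\|x-p_j\|+\|p_j^+-p_j\|\le\Big(1-\frac{8^{-j}}4\Big)4^jV.$$

For $j=0$ we have $x^+-p_0=h(T(x)-T(p_0)+\xi)$ and $h\le e^{-m/(6M)}\le1/(2L)$. Thus

$$e_0^+\le\tfrac12V+h\|\xi\|+\tfrac14V\le\max\{\tfrac78V,\ 7h\|\xi\|\},$$

where the last step distinguishes whether $h\|\xi\|\le V/8$. Together,

$$V^+\le\max\{(1-1/N)V,\ 4\|\xi\|\}. \tag{11}$$

**Conclusion.** Initially all buffers equal $x_0$. The point $x^\star$ solves (1) with $z=x^\star$ at every level, so (2) gives $\|p_j-x^\star\|\le M\|x_0-x^\star\|$. Hence $V_0\le(1+M)\|x_0-x^\star\|$. Taking $j=m$ in (9) gives $\|x_n-x^\star\|\le\frac124^mV_n$.

Since $m\ge4M$, we have $\frac124^m\max\{1+M,4\}\le N$. Iterating (11) proves (5). Finally, $N\le32(2L)^{6M\log8}\le32(2L)^{13M}$. ∎

*Proof of Corollary 4.* Let $N_k$ be the constant of Theorem 3 for $L=M=k$. In epoch $k$, restart the cascade with these parameters and run it for $\lceil N_k\log(2N_kN_{k+1})\rceil$ rounds. Let $\delta_k$ be the error at the start of epoch $k$.

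Once $k\ge\max\{L,M\}$, Theorem 3 gives $\delta_{k+1}\le\delta_k/(2N_{k+1})$, so $\delta_k\to0$. Every error in epoch $k+1$ is at most $N_{k+1}\delta_{k+1}\le\delta_k/2$. The second assertion follows from Proposition 1. ∎

*Proof of Corollary 8.* Given the past, $y_i$ averages $B$ independent visit-frequency vectors with mean $T(x_i)$. Each coordinate lies in $[0,1]$, so its variance is at most its mean. Cauchy–Schwarz gives $\mathbb E\|\xi_i\|_1\le\sqrt{d/B}$.

One episode changes $\|\xi_i\|_1$ by at most $2/B$. By McDiarmid's inequality and a union bound, with probability at least $1-\delta$ every $\|\xi_i\|_1$ with $i<n$ is at most $\sqrt{d/B}+\sqrt{2\log(n/\delta)/B}$.

The policy $\pi_n$ is optimal under $x_n$, and loss differences lie in $[-1,1]$. Its excess loss under $T(x_n)$ is therefore at most $\|T(x_n)-x_n\|_1\le(L+1)\|x_n-x^\star\|_1$. Apply (5). ∎

### A.3 A fractional block

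For $0<a<1$, write $1-(1-\zeta)^a=\sum_{j\ge1}b_j\zeta^j$. The $b_j$ are positive, they sum to one, and $b_1=a$. For $0<\tau\le a$, the recursion

$$x_n=\sum_{j=1}^nb_jx_{n-j}+\Big(\sum_{j>n}b_j\Big)x_0+\tau\big(T(x_{n-1})-x_{n-1}\big) \tag{12}$$

is therefore a schedule. When $T$ is a linear operator $J$, it gives $x_n=P_n(J)x_0$ for a polynomial $P_n$.

**Lemma 1 (Contraction of a block).** *Let $0<a<1/\kappa(M)$. For each $L\ge1$ there are $\tau\in(0,a]$ and an integer $K\le C(M,a)L^{1/a}$ such that $\|P_K(J)\|\le\frac14$ for every operator $J$ with $\|J\|\le L$ and $\sup_{t\in[0,1]}\|(I-tJ)^{-1}\|\le M$.*

*Proof.* Constants $C$ depend only on $(M,a)$. We complexify with the norm $\sup_\omega\|x\cos\omega-y\sin\omega\|$ of $x+iy$, which preserves the norms of real operators.

Choose $\psi$ with $a\pi/2<\psi<\arcsin(1/M)$. Choose $u_0\in(0,\frac12]$ such that $|\arg\zeta|\le\psi-a\pi/2$ whenever $|1-\zeta|\le u_0$. Put $\tau=au_0^a/(4L)$. For small $\zeta$, (12) gives

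$$G(\zeta):=\sum_{n\ge0}P_n(J)\zeta^n=(1-\zeta)^{a-1}R(\zeta),\qquad R(\zeta):=\big[(1-\zeta)^aI+\tau\zeta(I-J)\big]^{-1}.$$

Write $u=|1-\zeta|$. We claim that $R$ exists on the open unit disc and that

$$\|R(\zeta)\|\le C/\max\{\tau,u^a\}. \tag{13}$$

If $u\ge u_0$, then $\tau\le u^a$ and $\tau\|I-J\|\le u^a/2$, so a Neumann series proves (13).

If $u<u_0$, put $w=(1-\zeta)^a/(\tau\zeta)$ and $s=1+|w|/\cos\psi$. Then $|\arg w|\le\psi$, so

$$|1+w-s|\le|w|\tan\psi\le s\sin\psi.$$

We have $\|(sI-J)^{-1}\|\le M/s$ and $M\sin\psi<1$. A Neumann series about $s$ gives

$$\|((1+w)I-J)^{-1}\|\le C/(1+|w|).$$

Dividing by $\tau|\zeta|$, with $|\zeta|\ge\frac12$, proves (13).

So $G$ is holomorphic on the unit disc. Differentiation gives

$$R'=R\big[a(1-\zeta)^{a-1}I-\tau(I-J)\big]R.$$

The middle factor has norm at most $2u^{a-1}$. Hence (13) yields $\|R'\|\le C/(\tau u)$ and $\|G'\|\le Cu^{a-2}/\tau$. For $n\ge2$, Cauchy's formula on $|\zeta|=1-1/n$ gives

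$$n\|P_n(J)\|\le\frac C\tau\int_{-\pi}^{\pi}\Big(\frac1n+|\omega|\Big)^{a-2}d\omega\le\frac{Cn^{1-a}}\tau.$$

Thus $\|P_n(J)\|\le CLn^{-a}$, which proves the lemma. ∎

Let $\Phi$ be the *block map* $x_0\mapsto x_K$ of (12). It fixes every fixed point $x^\star$ of $T$. If $T$ has derivative $J$ there, the chain rule gives $D\Phi(x^\star)=P_K(J)$. Within a block, the distance to $x^\star$ grows by a factor of at most $L^K$.

*Proof of Theorem 5(i).* Let $J=DT(x^\star)$ and $t<1$. For small $v$, the point $p=x^\star+v$ solves (1) with $z=(p-tT(p))/(1-t)$, which lies in $X$ because $x^\star$ is interior. Comparing with $x^\star$ in (2) and rescaling gives $\|v\|\le M\|(I-tJ)v\|$ for all $v$. This extends to $t=1$ by continuity.

Starting at $t=0$, Neumann series in steps of $1/(2ML)$ show that every $I-tJ$ is invertible, with inverse of norm at most $M$. Apply Lemma 1 with $a=1/\kappa$. There is then $r>0$ such that $\Phi$ at least halves the error whenever it is at most $r$.

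In epoch $k$, restart the cascade for $k$ rounds and then apply $k^2$ blocks. This schedule depends only on $(L,M,\kappa)$. Since $X$ is bounded, Theorem 3 shows that for all large $k$ the cascade ends with error at most $r$, and no larger than at the start of the epoch. Every subsequent block halves the error.

Intermediate errors grow by a factor of at most $\max\{N,L^K\}$, and cascade rounds form a vanishing fraction of all rounds. The limit superior is therefore at most $-(\log2)/K\le-cL^{-\kappa}$. ∎

### A.4 Lower bounds

**Lemma 2 (Saturating a linear map).** *Let $J$ be an operator on a real Hilbert space with $\|J\|\le L$ and $\sup_{t\in[0,1]}\|(I-tJ)^{-1}\|\le M_0<M$. There is a smooth function $s:[0,1]\to(0,1]$, equal to one near zero, such that for every $\|b\|\le\frac12$ the map*

$$T(x)=b+s(\|x\|)Jx$$

*is an $L$-Lipschitz, $M$-conditioned self-map of the unit ball.*

*Proof.* Fix a small $\epsilon\in(0,1)$. Choose $s$ equal to one near zero, with $-\epsilon\le rs'(r)/s(r)\le0$ and $s(1)\le1/(2L)$. This is possible by starting the decrease at a sufficiently small radius. The function $rs(r)$ is increasing, so $\|T(x)\|\le\frac12+Ls(1)\le1$.

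We have $DT(x)=sJ(I-E)$, where $E$ is self-adjoint and $0\preceq E\preceq\epsilon I$. Hence $T$ is $L$-Lipschitz. Also,

$$I-tDT(x)=(I-tsJ)\big[I+(I-tsJ)^{-1}tsJE\big],$$

and $\|(I-tsJ)^{-1}tsJ\|\le M_0+1$. The inverse therefore has norm at most $M_0/(1-\epsilon(M_0+1))$, which is at most $M$ for small $\epsilon$. Apply part 2 of Proposition 1. ∎

We use the following elementary fact twice. If $0<\varphi\le\pi/2$ and $|\arg\lambda|\ge\varphi$, then $|1-t\lambda|\ge\sin\varphi$ for all $t\ge0$.

*Proof of Proposition 2.* Choose $\varphi\in(0,\pi/2)$ with $\sin\varphi>1/M$, and $L$ with $L\cos\varphi>1$. Apply Lemma 2 in $\mathbb C\cong\mathbb R^2$, with $b=0$ and $J$ equal to multiplication by $\lambda=Le^{i\varphi}$. Then $x^\star=0$ and

$$x_{n+1}=\big(1-\eta_n+\eta_ns(|x_n|)\lambda\big)x_n.$$

The multiplier has positive real part, so $x_n\ne0$ for all $n$. Near the origin $s=1$, and the real part is at least one. Hence $|x_{n+1}|\ge|x_n|$ there, which rules out $x_n\to0$. ∎

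*Proof of Theorem 5(ii).* Put $\varphi=\pi/(2\kappa)$, so that $\varphi\le\pi/2$ and $\sin\varphi>1/M$. Let

$$F=\{\lambda:|\lambda|\le L/2,\ |\arg\lambda|\ge\varphi\}\cup\{0\}.$$

Let $\Omega$ be the open $\epsilon$-neighbourhood of $F$, where $0<\epsilon<\sin\varphi-1/M$.

**The instance.** Regard $L^2(\Omega)$, with area measure, as a real Hilbert space. Let $J$ be multiplication by $\lambda$. Lemma 2 applies with $M_0=1/(\sin\varphi-\epsilon)$. Take $b$ to be a positive constant function, so small that $\|b\|\le\frac12$ and $b/(1-\lambda)$ lies in the region where $s=1$. Then $x^\star=b/(1-\lambda)$.

Let $\mathcal V_n$ be the space of real polynomials of degree less than $n$, with $\mathcal V_0=\{0\}$. Since $T(\mathcal V_n\cap X)\subset\mathcal V_{n+1}$, every admissible sequence has $x_n\in\mathcal V_n$. For any $x\in\mathcal V_n$,

$$x^\star-x=\frac{b\,Q(\lambda)}{1-\lambda},\qquad \deg Q\le n,\quad Q(1)=1.$$

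The mean-value inequality on discs of radius $\epsilon$ gives

$$\|x^\star-x\|\ge\frac{b\sqrt\pi\,\epsilon}{L+1}\max_F|Q|. \tag{14}$$

**The polynomial bound.** Bernstein's inequality states that a polynomial of degree at most $n$ that is bounded by one on $[-1,1]$ is bounded by $(A+\sqrt{A^2-1})^n$ inside the ellipse with foci $\pm1$ and semi-major axis $A$. Rescale it to $[-L/2,0]\subset F$ and take $A=3$. This gives

$$|Q|\le(3+2\sqrt2)^n\max_F|Q|\qquad\text{on }|\lambda|\le L/2.$$

Consider the sector $\{0<|\lambda|<L/2,\ |\arg\lambda|<\varphi\}$. It contains $1$, and its straight sides lie in $F$. The map $\lambda\mapsto(2\lambda/L)^\kappa$ sends it conformally onto a half-disc. The harmonic measure of its arc, seen from $1$, is therefore $\frac4\pi\arctan((2/L)^\kappa)$. Since $\log|Q|$ is subharmonic and $\frac4\pi\log(3+2\sqrt2)<3$,

$$0=\log|Q(1)|\le\log\max_F|Q|+3n(2/L)^\kappa.$$

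Together with (14), this proves (6) for every point of $\mathcal V_n$.

**Arbitrary deterministic algorithms.** Count the output as query $n+1$. We construct an orthogonal map $U$ such that, on the instance $UTU^{-1}$, query $i$ lies in $U\mathcal V_{2i-1}$.

Suppose this holds for the first $i$ queries. Their answers lie in $U\mathcal V_{2i}$ and determine the next query. Modify $U$ on $\mathcal V_{2i}^\perp$ so that this query lies in $U\mathcal V_{2i+1}$. No earlier answer changes. By induction, the output lies in $U\mathcal V_{2n+1}$, while the fixed point is $Ux^\star$. ∎

### A.5 Learnable fixed points

*Proof of Theorem 6.* Write $J=DT(x^\star)$.

**Sufficiency.** The inverses $(I-tJ)^{-1}$ are bounded on $[0,1]$, so Lemma 1 gives a block with $\|D\Phi(x^\star)\|\le\frac14$. The block map depends continuously on $T$ in $C^1$. Hence there is $r>0$ such that, for all $T'$ near $T$, its block map is $\frac12$-Lipschitz on the ball of radius $3r$ about $x^\star$.

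By reachability, some finite schedule ends at distance less than $r$ from $x^\star$. This remains true for $T'$ near $T$, and we may also assume $\|x^\star(T')-x^\star\|<r$. The block map of $T'$ contracts the ball of radius $2r$ about $x^\star(T')$ towards its centre. The finite schedule followed by repeated blocks therefore converges to $x^\star(T')$.

**Necessity.** Suppose that one schedule works on a neighbourhood $\mathcal U$ of $T$. Then $x^\star$ is reachable. Assume, for a contradiction, that $J$ has a real eigenvalue $\lambda>1$. Let $\nu$ be a real left eigenvector, put $u(x)=\nu^\top(x-x^\star)$, and choose $v$ with $\nu^\top v=1$.

Let $\chi$ be a smooth cutoff that equals one on the closed ball $\mathcal B$ of radius $r$ about $x^\star$, vanishes outside radius $2r$, and has gradient $O(1/r)$. For $f\in C^1_b(\mathbb R)$ with $\|f\|_{C^1}<\epsilon$, define

$$T_f(x)=(1-\chi(x))T(x)+\chi(x)\big[x^\star+J(x-x^\star)+f(u(x))v\big].$$

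Take $r$ small, and then $\epsilon<\lambda-1$ small. Every $T_f$ is then a self-map in $\mathcal U$, and $x^\star(T_f)$ lies in the interior of $\mathcal B$. On $\mathcal B$,

$$u(T_f(x))=g_f(u(x)),\qquad g_f(u):=\lambda u+f(u).$$

Both $g_f(u)$ and $g_f(u)-u$ are strictly increasing. The unique zero of the latter is $u_f:=u(x^\star(T_f))$.

Each iterate $x_n(f)$ is continuous in $f$. The sets

$$\{f:x_n(f)\in\mathcal B\text{ for all }n\ge n_0\},\qquad n_0\in\mathbb N,$$

are therefore relatively closed, and by convergence they cover the open $\epsilon$-ball. By Baire's theorem, one of them contains a non-empty open set $\mathcal O$. Fix that $n_0$.

Choose $f\in\mathcal O$ and $k\le n_0$, with $k$ as large as possible, such that $u(x_i(f))\ne u_f$ for all $i<k$. Add to $f$ a small non-negative bump that is positive at $u_f$ and vanishes at these $k$ values. Call the result $\tilde f\in\mathcal O$. The two runs have the same data $y_0,\dots,y_{k-1}$ and the same iterates $x_0,\dots,x_k$. Moreover,

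$$u_{\tilde f}<u_f, \tag{15}$$

and the difference can be made arbitrarily small.

If $k<n_0$, maximality gives $u(x_k(f))=u_f$. Then $u(x_i(\tilde f))\ne u_{\tilde f}$ for all $i\le k$, which contradicts maximality. So $k=n_0$.

From round $n_0$ on, both runs stay in $\mathcal B$. Therefore

$$u(x_n(\tilde f))-u(x_n(f))=\sum_{n_0\le i<n}w_{n,i}\Big[g_{\tilde f}\big(u(x_i(\tilde f))\big)-g_f\big(u(x_i(f))\big)\Big].$$

The weights are non-negative, $g_{\tilde f}\ge g_f$, and $g_f$ is increasing. By induction the left-hand side is non-negative for every $n$. Passing to the limit gives $u_{\tilde f}\ge u_f$, which contradicts (15). ∎

*Proof of Proposition 7.* By compactness, one pair $(L,M)$ in Lemma 1 covers all the matrices $DT_\alpha(p_\alpha)$. Let $\Phi_\alpha$ be the resulting block map for $T_\alpha$. By uniform continuity there is $r>0$ such that every $\Phi_\alpha$ is $\frac12$-Lipschitz on the points of $X$ within distance $r$ of $p_\alpha$.

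Choose $1=\alpha_0>\dots>\alpha_k=0$ with consecutive points $p_{\alpha_i}$ at distance at most $r/2$. Apply one block at each coefficient in turn. By induction, the block at $\alpha_i$ starts within $r$ of $p_{\alpha_i}$ and ends within $r/2$ of it. Repeating the block at $\alpha=0$ gives convergence to $p_0$. ∎
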